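\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Covariate dependent follow-up and minimax estimation of mean event rates in randomised trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Var}{\operatorname{Var}}
\newcommand\ci{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
Marginal event rates in randomised trials are often estimated by averaging predictions from a count regression with an offset for follow-up time. For Poisson regression this is consistent under misspecification, provided follow-up is independent of the baseline covariates within each treatment group. We determine the cost of removing this condition. We assume that the mean count is follow-up time multiplied by a bounded rate function of H\"older smoothness $s$ in $d$ bounded covariates, that overdispersion is at most quadratic, and that the conditional probability of dropping out by time $t$ is at most $\kappa t$. If $s<d/2$, no estimator is uniformly root-$n$ consistent, even when almost all patients complete the trial. The minimax mean squared error is asymptotic to $\Gamma b\kappa(1/2-s/d)(\log n)/n$, where $b$ bounds the rate and $\Gamma$ is an explicit allocation factor. Under simple randomisation, knowing that the covariates are uniformly distributed divides this risk by exactly $1+s/d$ in the limit. We construct estimators attaining both constants. When the dropout bound is $\kappa t^{\alpha}$ and the covariate distribution is unknown, mean squared error of order $1/n$ is uniformly attainable if and only if $\alpha>1$ or $s\geq d/2$.
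\end{abstract}

\section{Introduction}
In trials whose outcome is a count of recurrent events, such as asthma exacerbations, some patients usually leave before the planned end of follow-up. The standard analysis fits a Poisson or negative binomial regression on randomised group $Z$ and baseline covariates $X$, with the logarithm of the follow-up time $T$ as an offset. A marginal event rate for each treatment can then be obtained by averaging the predicted rates over all patients \cite{Qu2015}.

With equal follow-up, such averages are consistent for canonical generalised linear models even if the model is wrong \cite{Rosenblum2010}. Bartlett \cite{Bartlett2017} extended this property to Poisson regression with an offset, under the condition $T\ci X\mid Z$, and used the same condition to construct a semiparametric estimator of the rate. Randomisation does not guarantee this condition. It fails, for example, if patients with more severe disease tend to leave earlier. It is therefore natural to ask whether some other estimator can keep both the robustness and the root-$n$ precision without it.

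One can avoid the condition by averaging the individual ratios of count $Y$ to follow-up $T$, much as individual slopes are averaged in longitudinal studies with informative dropout \cite{Wu1988}. Sun, Amoafo and Qu \cite{Sun2026} recently advised against this, because events during very short follow-up make the average unstable. Indeed, its variance is infinite for Poisson counts with a constant rate and a constant positive dropout hazard. Trimming such ratios, at the price of slower convergence, is familiar in econometric problems with an infinite semiparametric variance bound \cite{Khan2010,Graham2012}. That explanation does not apply here. Expected follow-up is bounded away from zero at every covariate value, so root-$n$ estimation would be easy if the dropout mechanism were known.

Closer to our problem are results on missing outcomes and observational studies with an unknown selection mechanism. Robins and Ritov \cite{Robins1997} showed that uniform consistency can then be impossible without smoothness. Robins \textit{et al} \cite{Robins2008,Robins2009} obtained minimax rates under smoothness conditions, with the threshold $s=d/2$ when nothing is assumed about the smoothness of selection; see also Armstrong and Koles\'ar \cite{Armstrong2021}. Recent work shows that a rough covariate density changes the attainable rate for a residual variance \cite{Aronow2026} and for a conditional treatment effect \cite{Hou2026}. These results do not settle the event rate problem, in which every patient supplies an unbiased but possibly very noisy measurement. To our knowledge its minimax risk has not previously been determined.

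In this paper we find this risk, including its exact constant when the dropout hazard is bounded and $s<d/2$. In Section \ref{setup} we give our assumptions and review existing estimators. In Section \ref{risk} we state the minimax results and their consequence for confidence intervals. In Section \ref{estimators} we describe estimators which attain the bounds, and in Section \ref{strat} we allow for stratified randomisation. Section \ref{example} gives an illustration and Section \ref{discussion} a discussion. Proofs are in the appendices.

\section{Marginal rate estimation with variable follow-up}
\label{setup}

\subsection{Assumptions}
The trial has $n$ patients, with independent and identically distributed covariates $X_i\in[0,1]^d$. Until Section \ref{strat} we assume simple randomisation to finitely many groups, with known probabilities $\pi_z>0$. Given all covariates and assignments, the pairs $(T_i,Y_i)$ are independent, with distributions depending only on $(X_i,Z_i)$. Planned follow-up is one unit of time, and $0<T\leq 1$.

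Fix constants $b,L,\kappa,\alpha>0$ and $\phi,s\geq0$. Let $\mathcal P$ be the set of data distributions which satisfy the following three conditions. The distribution of $X$ is unrestricted.
\begin{enumerate}
\item[(A1)] There are rate functions $0\leq\lambda_z(x)\leq b$ such that
\[
E(Y|X,Z,T)=T\lambda_Z(X),\qquad \Var(Y|X,Z,T)\leq T\lambda_Z(X)+\phi T^2 .
\]
\item[(A2)] $P(T\leq t|X,Z)\leq\kappa t^{\alpha}$ for $0<t<1$.
\item[(A3)] If $s>0$, let $\ell$ be the largest integer strictly below $s$. Each $\lambda_z$ is $\ell$ times continuously differentiable, and each partial derivative $f$ of order $\ell$ satisfies $|f(x)-f(x')|\leq L\|x-x'\|^{s-\ell}$. If $s=0$, we put $\ell=0$ and require only that $\lambda_z$ is measurable.
\end{enumerate}
The mean condition in (A1) is the one expressed by an offset, with the covariate effects left unspecified. The variance condition accommodates Poisson, negative binomial and other mixed Poisson outcomes. The main case of (A2) is $\alpha=1$, which holds whenever the dropout hazard is at most $\kappa$. We write $\mathcal P_U$ for the subset of $\mathcal P$ in which $X$ is uniform on $[0,1]^d$.

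The marginal rate under treatment $z$ is $\mu(z)=E\{\lambda_z(X)\}$. For fixed coefficients $c_z$, not all zero, define
\[
\Psi=\sum_z c_z\mu(z),\qquad \Gamma=\sum_z c_z^2/\pi_z,\qquad \nu=s/d .
\]
Thus $\Gamma=1/\pi_z$ for a single rate, and $\Gamma=4$ for the rate difference in a trial with two equal groups. The minimax risk over a class $\mathcal Q$ is
\[
R_n(\mathcal Q)=\inf_{\hat\Psi}\sup_{P\in\mathcal Q}E_P(\hat\Psi-\Psi)^2,
\]
where the infimum is over all estimators. Throughout, $C$ denotes a finite constant which may change between occurrences. It does not depend on $n$, on $P$, or on the threshold $\tau$ introduced later.

\subsection{Existing estimators}
Following \cite{Bartlett2017}, let $\hat\mu_1(z)$ be total events divided by total follow-up in group $z$. Let $\hat\mu_2(z)$ be the average prediction from a main effects Poisson regression, and let $\hat\mu_3(z)$ be the semiparametric estimator which adds to $\hat\mu_1(z)$ a correction for chance covariate imbalance. All three are consistent when $T\ci X\mid Z$.

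Otherwise they can all fail. Let $X$ be equally likely to be $0$, $1/2$ or $1$. In every group, let the rates at these values be $1,4,1$ and the mean follow-up times be $1,7/8,1$. Then $\mu(z)=2$, whereas $\hat\mu_1(z)$ and $\hat\mu_3(z)$ converge to $44/23$. By symmetry the constant prediction $44/23$ solves the population Poisson score equations, so $\hat\mu_2(z)$ has the same limit.

On the other hand, (A2) implies that $E(T|X,Z)$ is bounded away from zero. If this function were known, the average of $c_ZY/\{\pi_ZE(T|X,Z)\}$ would be unbiased for $\Psi$ with variance at most $C/n$. Any slower rate below is therefore due to not knowing how follow-up depends on the covariates.

\section{Minimax risk}
\label{risk}

\subsection{Bounded dropout hazard}
\begin{theorem}
\label{main}
Suppose that $\alpha=1$ and $0\leq s<d/2$. Under simple randomisation,
\begin{align}
\lim_{n\to\infty}\frac{n}{\log n}R_n(\mathcal P)&=\Gamma b\kappa\left(\frac12-\frac sd\right),\label{unknown}\\
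\lim_{n\to\infty}\frac{n}{\log n}R_n(\mathcal P_U)&=\Gamma b\kappa\,\frac{1/2-s/d}{1+s/d}.\label{known}
\end{align}
For any fixed $0<\epsilon<1/4$, both limits are unchanged if the classes are restricted to distributions with all of the following properties:
\begin{enumerate}
\item[(i)] $Y$ is Poisson given $(X,Z,T)$, and all rates lie in $[(1-2\epsilon)b,b]$;
\item[(ii)] $X$ has a density between $1-\epsilon$ and $1+\epsilon$;
\item[(iii)] $T\ci Z\mid X$, the dropout hazard on $(0,1)$ is at most $\kappa$, and $P(T=1|X)\geq1-\epsilon$;
\item[(iv)] the distribution of $T$ given $X$ has density between $1-\epsilon$ and $1+\epsilon$ with respect to a distribution which does not depend on $X$.
\end{enumerate}
\end{theorem}

The logarithmic loss thus occurs in full with arbitrarily little dropout, no effect of treatment on dropout, and an arbitrarily small fixed departure from $T\ci X\mid Z$. In (i), the Poisson distribution may be replaced by a negative binomial with any fixed dispersion parameter not exceeding $\phi/b^2$.

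The constant in \eqref{unknown} has a simple interpretation. Patients with follow-up between $t$ and $2t$ contribute about $b\kappa\log2$ to the worst case variance of $Y/T$, however small $t$ is. Using the ratios down to a threshold $\tau$ therefore costs about $b\kappa\log(1/\tau)$. The rates of the remaining patients can be predicted from their neighbours with bias of order $n^{-s/d}$, giving an overall bias of order $\tau n^{-s/d}$. This is of order $n^{-1/2}$ when $\log(1/\tau)=(1/2-s/d)\log n$. The theorem shows that no estimator improves on this balance.

Bartlett \cite{Bartlett2017} pointed out that the covariate distribution is not ancillary for $\mu(z)$, and that estimating it adds a term of order $1/n$ to the variance. Such a term is negligible in Theorem \ref{main}. Nevertheless, when $s>0$, knowledge of the covariate distribution changes the leading term. With a known uniform density, the few patients who happen to have a very close neighbour are representative of the population. With an unknown density they need not be.

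\subsection{Confidence intervals}
\begin{theorem}
\label{ci}
Suppose that $\alpha=1$ and $0\leq s<d/2$. Let $\mathcal I_n$ be any interval computed from the data, and let $l_n=o\{(\log n/n)^{1/2}\}$. Then
\[
\inf_{P\in\mathcal P_U}P\{\Psi\in\mathcal I_n\mbox{ and }\mathcal I_n\mbox{ has length at most }l_n\}\longrightarrow0 .
\]
\end{theorem}
In particular, intervals whose lengths are uniformly of order $n^{-1/2}$ in probability have worst case coverage tending to zero, whatever point estimator and variance estimator are used. Conversely, Theorem \ref{main} and Chebyshev's inequality give uniformly valid intervals over $\mathcal P$ with length of order $(\log n/n)^{1/2}$.

\subsection{Other patterns of early dropout}
Values $\alpha>1$ allow a dropout hazard which rises from zero, while $\alpha<1$ allows a decreasing Weibull hazard.

\begin{theorem}
\label{phase}
$R_n(\mathcal P)=O(1/n)$ if and only if $\alpha>1$ or $s\geq d/2$. If $\alpha<1$ and $s<d/2$, then
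\[
R_n(\mathcal P)=n^{-1+(1-2s/d)(1-\alpha)/(1+\alpha)+o(1)} .
\]
\end{theorem}
Uniformly consistent estimation is therefore possible for every $\alpha>0$, even with no smoothness. This contrasts with the case of wholly missing outcomes \cite{Robins1997}.

\section{Estimators attaining the bounds}
\label{estimators}
Both estimators keep $Y_i/T_i$ when $T_i$ exceeds a threshold $\tau$, and otherwise borrow from patients with similar covariates. We write $S_i=1(T_i\leq\tau)$, and let $D$ be the dimension of the space of polynomials in $d$ variables of degree at most $\ell$.

\subsection{$\hat\mu_4(z)$}
The first estimator uses polynomial matching. Holzmann and Meister \cite{Holzmann2024} used polynomial fits to nearest neighbours to obtain root-$n$ matching estimators when the covariate density is bounded above and below. The following construction needs no condition on the covariate distribution.

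Within each treatment group, start with all patients and proceed in rounds $l=0,1,\ldots$. Suppose that $m$ patients remain at round $l$.
\begin{enumerate}
\item If $m<2D$, give them all level $l$ and stop.
\item Otherwise divide $[0,1]^d$ into $\lfloor\{m/(2D)\}^{1/d}\rfloor^d$ equal cubes. In each cube form as many disjoint sets of $D+1$ remaining patients as possible.
\item In each set, the $D+1$ evaluation maps $f\mapsto f(X_j)$ on polynomials of degree at most $\ell$ satisfy a non-trivial linear relation. Choose a patient $i$ whose coefficient is largest in absolute value. Then, for all such polynomials,
\begin{equation}
f(X_i)=\sum_ja_{ij}f(X_j),\qquad |a_{ij}|\leq1,\label{reproduce}
\end{equation}
where $j$ runs over the other members of the set. Give patient $i$ level $l$ and remove that patient only.
\end{enumerate}
All choices are made by a fixed rule using only the covariates, and all other $a_{ij}$ are zero. Working from the highest level downwards, define
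\[
\hat\lambda_i=(1-S_i)\frac{Y_i}{T_i}+S_i\sum_ja_{ij}\hat\lambda_j,
\qquad
\hat\mu_4(z)=\frac1{n\pi_z}\sum_{i=1}^n1(Z_i=z)\hat\lambda_i .
\]
Let $\hat\Psi_4=\sum_zc_z\hat\mu_4(z)$ and
\[
v(\tau)=\phi+b+b\kappa\int_\tau^1t^{\alpha-2}\,dt .
\]
In Appendix \ref{appmu4} we show that for every $P\in\mathcal P$, and every $0\leq\tau<1$ with $\kappa\tau^\alpha\leq(4D+4)^{-2}$,
\begin{equation}
\{E(\hat\Psi_4-\Psi)^2\}^{1/2}\leq
\left\{\frac{\Gamma v(\tau)(1+C\tau^{\alpha/2})}{n}\right\}^{1/2}
+C\tau^\alpha n^{-\min(\nu,1/2)}+Cn^{-1/2}.
\label{upper}
\end{equation}
The right side is $O(n^{-1/2})$ if $\alpha>1$ and $\tau=0$, or if $\nu\geq1/2$ and $\tau$ is a small positive constant. In the remaining cases we take $\tau=n^{-(1-2\nu)/(1+\alpha)}$. For $\alpha=1$ we then have $v(\tau)\sim b\kappa(1/2-\nu)\log n$ and $\tau n^{-\nu}=n^{-1/2}$. For $\alpha<1$ the square of the right side is $O(\tau^{\alpha-1}/n)$. This gives the upper bounds in \eqref{unknown} and Theorem \ref{phase}.

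\subsection{$\hat\mu_5(z)$}
Now suppose that $X$ is uniform, $\alpha=1$ and $\nu<1/2$. We use a second order U-statistic of the kind introduced by Robins \textit{et al} \cite{Robins2008}. Let $k$ be the smallest $d$th power of an integer with $k\geq n^{3/(2+2\nu)}$, and take
\[
\tau=n^{-(1/2-\nu)/(1+\nu)}/\log n .
\]
Divide $[0,1]^d$ into $k$ equal cubes. Let $K(x,x')$ be the kernel of the orthogonal projection in $L^2[0,1]^d$ onto the functions which are polynomials of degree at most $\ell$ on each cube. With $I_i=1(Z_i=z)/\pi_z$ and $U_i=1(T_i>1/n)Y_i/T_i$, define
\begin{equation}
\hat\mu_5(z)=\frac1n\sum_{i=1}^nI_i(1-S_i)\frac{Y_i}{T_i}
+\frac1{n(n-1)}\sum_{i\neq j}I_iS_iK(X_i,X_j)I_jU_j .
\label{mu5}
\end{equation}
In Appendix \ref{appmu5} we show that $\sum_zc_z\hat\mu_5(z)$ attains \eqref{known}.

\section{Stratified randomisation}
\label{strat}
One might hope to avoid the loss by balancing the covariates at the design stage. Consider any known allocation scheme, based on the covariates and order of entry, with the following two properties given $X_1,\ldots,X_n$. First, each patient is assigned to $z$ with probability $\pi_z$. Second, the patients fall into blocks of bounded size, with independent assignments in different blocks. Permuted blocks of a fixed size within strata have these properties, however fine the strata are.

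The proofs in Appendices \ref{appmu4} and \ref{applower} use only these properties. Hence \eqref{unknown} and Theorems \ref{ci} and \ref{phase} hold unchanged for all such schemes. The lower bound in \eqref{known} also holds, but we prove that it is attained only under simple randomisation.

\section{Illustrative example}
\label{example}
In the simulations of \cite{Bartlett2017}, allocation was equal between two groups, a quarter of patients had uniformly distributed follow-up, and the rest completed the trial. This gives $P(T\leq t)=t/4$ for $t<1$. Suppose that we retain $t/4$ as an upper bound, but allow dropout to depend on the covariates. For a single marginal rate we have $\Gamma=2$ and $\kappa=1/4$.

With no smoothness assumption the minimax risk is asymptotic to $b\log n/(4n)$, even with one covariate. If the rate function is Lipschitz, risk of order $1/n$ is attainable with one or two covariates, but not with three or more. With four covariates and a Lipschitz rate, the risk is asymptotic to $b\log n/(8n)$. It falls to $b\log n/(10n)$ if the covariates are known to be uniform.

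\section{Discussion}
\label{discussion}
Under (A1)--(A3), the independence condition in Bartlett's robustness result is not needed for the existence of a consistent estimator. It cannot simply be dropped, however, if uniform root-$n$ precision is also required. When the dropout hazard is only known to be bounded, that precision requires smoothness of at least $d/2$. Neither a different working model nor stratified randomisation avoids this requirement.

These are worst case asymptotic results, and the least favourable distributions vary with $n$. They do not exclude root-$n$ estimation under a correct model for the rate or for dropout, or when the covariates take a fixed finite number of values. Since $\log n$ grows slowly, the terms of order $1/n$ may matter at usual trial sizes. We have not studied the finite sample performance of $\hat\mu_4(z)$ and $\hat\mu_5(z)$ numerically, and their tuning uses $s$ and $\alpha$. For $\alpha<1$ and $s<d/2$ we have found the exponent of the risk over $\mathcal P$, but not its exact order or constant.

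\appendix

\section{Asymptotic theory for $\hat\mu_4(z)$}
\label{appmu4}
We write $\gamma_z=c_z/\pi_z$ in all appendices, so that $E(\gamma_Z^2)=\Gamma$. Two facts are used here and in Appendix \ref{appmu5}. First, on any cube of side $h$, $\lambda_z$ is uniformly within $Ch^s$ of a polynomial of degree at most $\ell$. This follows from Taylor's theorem if $s>0$ and from boundedness if $s=0$. Second, since $1/T=1+\int_T^1t^{-2}dt$, conditions (A1) and (A2) give
\begin{equation}
E\left[1(T>\tau)\{Y/T-\lambda_Z(X)\}^2\,\big|\,X,Z\right]
\leq\phi+b\left\{1+\int_\tau^1\frac{P(T\leq t|X,Z)}{t^2}\,dt\right\}\leq v(\tau).
\label{vtau}
\end{equation}

\subsection{Properties of the matching}
Condition on all covariates and assignments, and consider one group $z$, of size $N\leq n$. Write $\lambda_i=\lambda_z(X_i)$. Let $l_i$ be the level of patient $i$, and $m_l$ the number of patients with level at least $l$.

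In each round before the last, at most $D$ patients per cube are left outside the sets. At least $m_l/2$ patients are therefore placed in sets, and at least $m_l/(2D+2)$ are removed. Hence
\[
m_l\leq N\zeta^l,\qquad \zeta=1-1/(2D+2).
\]
Also $a_{ij}\neq0$ implies $l_i<l_j$, and for each $j$ there is at most one $i$ of each level with $a_{ij}\neq0$.

Let $r_i=\lambda_i-\sum_ja_{ij}\lambda_j$ and $\nu'=\min(\nu,1/2)$. The cubes in round $l$ have side at most $Cm_l^{-1/d}$, so \eqref{reproduce} gives $|r_i|\leq Cm_{l_i}^{-\nu'}$. This also holds at the last level, where $|r_i|\leq b$ and $m_{l_i}<2D$.

Put $\rho=(\kappa\tau^\alpha)^{1/2}\leq1/(4D+4)$. Then $(1+\rho)^2\zeta$ is bounded by a constant less than one, because $(1+x)^2(1-2x)<1$ for $x>0$. It follows that
\begin{align}
\sum_i(1+\rho)^{2l_i}&=N+(2\rho+\rho^2)\sum_{l\geq1}m_l(1+\rho)^{2l-2}\leq N(1+C\rho),\label{sum1}\\
\sum_i(1+\rho)^{l_i}|r_i|&\leq C\sum_l(1+\rho)^lm_l^{1-\nu'}
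\leq CN^{1-\nu'}\sum_l\{(1+\rho)\zeta^{1/2}\}^l\leq Cn^{1-\nu'}.\label{sum2}
\end{align}

\subsection{Error decomposition}
Let $e_i=\hat\lambda_i-\lambda_i$ and $\xi_i=(1-S_i)(Y_i/T_i-\lambda_i)$. The definition of $\hat\lambda_i$ gives
\[
e_i-S_i\sum_ja_{ij}e_j=\xi_i-S_ir_i .
\]
Define weights from the lowest level upwards by $W_j=1+\sum_ia_{ij}S_iW_i$. Multiplying the preceding equation by $W_i$ and summing gives
\begin{equation}
\sum_ie_i=\sum_iW_i\xi_i-\sum_iW_iS_ir_i .\label{decomp}
\end{equation}
The weight $W_i$ depends only on indicators $S_j$ of lower level, so it is independent of $(T_i,Y_i)$.

Let $\|\cdot\|$ denote the conditional $L^2$ norm. Suppose that the indicators are independent, and that those of level $l$ have norm at most $\rho_l$. Then $\|S_iW_i\|=\|S_i\|\|W_i\|$, and induction on the level gives
\[
\|W_j\|\leq1+\sum_{l<l_j}\rho_l\prod_{l'<l}(1+\rho_{l'})=\prod_{l<l_j}(1+\rho_l).
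\]
By (A2) we may take every $\rho_l=\rho$, so $\|W_j\|\leq(1+\rho)^{l_j}$. Given $S_i=S_j=1$ the indicators remain independent, and we need only replace $\rho_l$ by one at two levels at most. The bound on each weight then increases by at most a factor of four. For $i\neq j$, the Cauchy--Schwarz inequality therefore gives
\[
E|W_iW_jS_iS_j|\leq16\rho^4(1+\rho)^{l_i+l_j}.
\]
Using \eqref{sum2} for these terms and \eqref{sum1} for the diagonal terms,
\begin{equation}
E\Big(\sum_iW_iS_ir_i\Big)^2\leq C\tau^{2\alpha}n^{2-2\nu'}+Cn.\label{biasbound}
\end{equation}

\subsection{Mean squared error}
Summing \eqref{decomp} over the groups,
\[
\hat\Psi_4-\Psi=\frac1n\sum_{i=1}^n\gamma_{Z_i}W_i\xi_i-\frac1n\sum_{i=1}^n\gamma_{Z_i}W_iS_ir_i
+\Big\{\frac1n\sum_{i=1}^n\gamma_{Z_i}\lambda_{Z_i}(X_i)-\Psi\Big\}.
\]
Given all covariates, assignments and follow-up times, the weights are fixed and the $\xi_i$ are independent with mean zero. Given only covariates and assignments, $W_i$ is independent of $\xi_i$. By \eqref{vtau} and \eqref{sum1}, the first term thus has unconditional second moment at most
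\[
n^{-2}v(\tau)(1+C\rho)\sum_{i=1}^nE(\gamma_{Z_i}^2)=\Gamma v(\tau)(1+C\rho)/n .
\]
The second term is bounded by applying \eqref{biasbound} to each group. Given the covariates, the third term has variance at most $C/n$, since the blocks are independent and of bounded size. Its conditional mean is $n^{-1}\sum_i\sum_zc_z\lambda_z(X_i)-\Psi$, which has second moment at most $C/n$. Minkowski's inequality now gives \eqref{upper}.

\section{Asymptotic theory for $\hat\mu_5(z)$}
\label{appmu5}
The kernel $K$ vanishes unless its arguments lie in the same cube. Rescaling an orthonormal polynomial basis on the unit cube shows that $|K|\leq Ck$. Thus $\iint K^2\leq Ck$, and the operator $Kf(x)=\int K(x,x')f(x')dx'$ has norm at most $C$ for the supremum norm on each cube. Since it reproduces polynomials, $|K\lambda_z-\lambda_z|\leq Ck^{-\nu}$. The choices of $k$ and $\tau$ give
\[
\tau k^{-\nu}\leq Cn^{-1/2},\qquad \tau k\log n\leq Cn .
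\]

Let $\eta(x)=P(T\leq\tau|X=x,Z=z)$ and $\tilde\lambda(x)=E(U|X=x,Z=z)$. Then $\eta\leq\kappa\tau$ and $|\tilde\lambda-\lambda_z|\leq b\kappa/n$. As $X$ is uniform and randomisation is simple,
\[
|E\hat\mu_5(z)-\mu(z)|=\Big|\int\eta\,(K\tilde\lambda-\lambda_z)\Big|\leq C\tau(k^{-\nu}+n^{-1})\leq Cn^{-1/2}.
\]

Let $O_i$ denote the data of patient $i$, and let $H=I_1S_1K(X_1,X_2)I_2U_2$. By Hoeffding's decomposition, the second term of \eqref{mu5} has variance at most
\[
Cn^{-1}E\{E(H|O_1)^2+E(H|O_2)^2\}+Cn^{-2}E(H^2).
\]
Here $E(H|O_1)=I_1S_1K\tilde\lambda(X_1)$ is bounded. Equation \eqref{vtau} gives $E(U^2|X,Z)\leq C\log n$. Hence $E(H|O_2)=I_2U_2K\eta(X_2)$ has second moment at most $C\tau^2\log n$, and $E(H^2)\leq C\tau k\log n$. The variance is therefore at most $C/n$.

In $\sum_zc_z\hat\mu_5(z)$, the first terms of \eqref{mu5} combine to give $n^{-1}\sum_i\gamma_{Z_i}(1-S_i)Y_i/T_i$. This has variance at most $\Gamma\{v(\tau)+b^2\}/n$. Since $v(\tau)\sim b\kappa(1/2-\nu)(1+\nu)^{-1}\log n$, Minkowski's inequality gives the upper bound in \eqref{known}.

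\section{Lower bounds}
\label{applower}
Throughout this appendix $\alpha\leq1$ and $\nu<1/2$. As in \cite{Robins2009}, we perturb the outcome and selection mechanisms with correlated signs on small cubes. We also use moment matching, which Aronow and Lopatto \cite{Aronow2026} used to exploit a rough covariate density. To obtain exact constants, we spread the perturbation over all scales of follow-up time and bound the Fisher information of the resulting mixture.

\subsection{Construction}
Fix $0<\epsilon<1/4$ and an integer $M\geq1$; constants may now depend on both. Put
\[
\tau=n^{-(1-2\nu)/(1+\alpha+2\nu/M)},
\]
and let $k$ be the smallest $d$th power of an integer with $k\geq n\tau^{-1/M}$. Let $\Delta=\Delta_0k^{-\nu}$, where $\Delta_0>0$ is a small constant. Then
\begin{equation}
(n/k)^M\leq\tau,\qquad n\Delta^2\tau^{1+\alpha}\geq1/C .\label{scales}
\end{equation}

\paragraph{Covariates.}
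Choose a closed cube $A\subset(0,1)^d$ of volume $p_0=1-\epsilon/2$. Choose a smooth function $0\leq\chi\leq1$ which vanishes outside $A$ and has $\bar\chi=\int\chi\geq1-\epsilon$. Divide $[0,1]^d$ into $k$ equal cubes, and let $A_j$ and $\chi_j$ be the copies of $A$ and $\chi$ obtained by mapping the unit cube to cube $j$.

Let $p$ be uniform on $M$ distinct points of $(0,1)$ with mean $p_0$. Take these points close enough to $p_0$ that $p/p_0$ and $(1-p)/(1-p_0)$ lie in $[1-\epsilon,1+\epsilon]$. Since a Vandermonde matrix is invertible, there is a function $q$ on these points with
\begin{equation}
E\{q(p)p\}=p_0,\qquad E\{q(p)p^l\}=0\quad(2\leq l\leq M).\label{moments}
\end{equation}
Given values $p_1,\ldots,p_k$ of $p$, let $X$ have density $p_j/p_0$ on $A_j$ and $(1-p_j)/(1-p_0)$ on the rest of cube $j$. Every cube has probability $1/k$. When $M=1$, $X$ is uniform.

\paragraph{Follow-up.}
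Let $\kappa'=\kappa(1-\epsilon)/(1+\epsilon)$, and fix $0<t_0<1$ with $\kappa t_0^\alpha\leq\epsilon$. Let $F$ be the distribution with $F(t)=\kappa't^\alpha$ for $t\leq t_0$ and all its remaining mass at one. For $n$ large enough that $\tau<t_0$, define
\[
w(t)=\frac\tau t\,1(\tau\leq t\leq t_0),\qquad V=\int_\tau^{t_0}\frac{dF(t)}t .
\]
Direct integration gives
\begin{equation}
\bar w=\int w\,dF=\tau V,\qquad \int tw^2\,dF=\tau^2V,\qquad \int w^2\,dF\leq\kappa\tau^\alpha.\label{wmom}
\end{equation}
Let $u=w-\bar w$, so that $|u|\leq1$ and $\int u\,dF=0$. Given signs $\omega_j=\pm1$, let $T$ have distribution $(1+\epsilon\omega_ju)\,dF$ when $X\in A_j$, and distribution $F$ when $X$ is in none of the $A_j$. This applies in every treatment group.

\paragraph{Outcomes.}
Given further signs $\sigma_j=\pm1$, let $Y$ be Poisson with mean $T\lambda_Z(X)$, where
\[
\lambda_z(x)=(1-\epsilon)b+\gamma_z\Delta\sum_j\sigma_j\chi_j(x).
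\]
For small $\Delta_0$ these rates lie in $[(1-2\epsilon)b,b]$. If $s>0$, put $h=k^{-1/d}$. A derivative of order $\ell$ of $\sum_j\sigma_j\chi_j$ changes between $x$ and $x'$ by at most
\[
Ch^{-\ell}\min(1,\|x-x'\|/h)\leq Ch^{-s}\|x-x'\|^{s-\ell}.
\]
Since $\Delta=\Delta_0h^s$, condition (A3) holds for small $\Delta_0$.

The conditional density of $T$ on $(0,1)$ is at most $(1-\epsilon)\kappa\alpha t^{\alpha-1}$, and $P(T=1|X)\geq1-\epsilon$. Every distribution constructed therefore belongs to $\mathcal P$, and to $\mathcal P_U$ if $M=1$. When $\alpha=1$ it also has properties (i)--(iv) of Theorem \ref{main}.

\paragraph{Prior.}
Let $\theta_0=\epsilon/\{(1+1/\epsilon)\max|q|\}$, which does not depend on $n$. Given $\theta\in[-\theta_0,\theta_0]$, draw the triples $(p_j,\omega_j,\sigma_j)$ independently. Let $p_j$ be distributed as $p$, let $\omega_j$ be an independent symmetric sign, and let
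\[
E(\sigma_j|p_j,\omega_j)=\theta\,q(p_j)(\bar w+\omega_j/\epsilon).
\]
The right side is at most $\epsilon$ in absolute value, so this defines a distribution for $\sigma_j$.

With $\Psi_0=(1-\epsilon)b\sum_zc_z$, the target is $\Psi=\Psi_0+\Gamma\Delta\bar\chi\,k^{-1}\sum_j\sigma_jp_j/p_0$. By \eqref{moments} and \eqref{wmom},
\begin{equation}
E(\Psi|\theta)=\Psi_0+\delta_n\theta,\qquad \delta_n=\Gamma\Delta\bar\chi\tau V,\qquad \Var(\Psi|\theta)\leq C/k\leq C/n.\label{target}
\end{equation}

\subsection{Fisher information}
Let $I(\theta)$ be the information about $\theta$ in the whole trial, after averaging over the triples. For probability densities $f_+$ and $f_-$ we use the inequality
\begin{equation}
\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\leq\int(\sqrt{f_+}-\sqrt{f_-})^2=:\mathcal H^2(f_+,f_-).\label{hell}
\end{equation}
The left side is the second moment of the posterior mean of a symmetric sign which selects between $f_+$ and $f_-$. The right side is subadditive over products. For Poisson distributions with means $x$ and $y$ it equals $2[1-\exp\{-(\sqrt x-\sqrt y)^2/2\}]$, which is at most $(\sqrt x-\sqrt y)^2$.

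Let $G$ consist of all covariates, assignments and follow-up times. Its distribution does not depend on $\theta$. Let $m_j$ be the number of patients in cube $j$, and $r_j$ the number in $A_j$, counting all treatment groups. As a function of the triples, the likelihood of $G$ is proportional to
\[
\prod_j\Big[p_j^{r_j}(1-p_j)^{m_j-r_j}\prod_{i:X_i\in A_j}\{1+\epsilon\omega_ju(T_i)\}\Big].
\]
Given $G$, the $p_j$ and $\omega_j$ are therefore all independent. The $\sigma_j$ are then independent with means $\theta a_j$, where $|\theta a_j|\leq\epsilon$ and
\begin{equation}
a_j=\frac{E\{q(p)p^{r_j}(1-p)^{m_j-r_j}\}}{E\{p^{r_j}(1-p)^{m_j-r_j}\}}
\left\{\bar w+\frac{E(\omega_j|G)}\epsilon\right\}.\label{aj}
\end{equation}
The expectations in the ratio are over $p$ only.

Let $Q_+$ and $Q_-$ be the joint mass functions of the counts in $A_j$, given $G$ and $\sigma_j=1$ or $-1$. Given $G$ alone, their mass function is
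\[
\tfrac12(Q_++Q_-)+\tfrac12\theta a_j(Q_+-Q_-)\geq\tfrac12(1-\epsilon)(Q_++Q_-).
\]
By \eqref{hell}, its information is at most $a_j^2\mathcal H^2(Q_+,Q_-)/(1-\epsilon)$. The two rates for patient $i$ differ by at most $2|\gamma_{Z_i}|\Delta$, and both are at least $(1-2\epsilon)b$. Hence
\begin{equation}
\mathcal H^2(Q_+,Q_-)\leq\frac{\Delta^2}{(1-2\epsilon)b}\sum_{i:X_i\in A_j}\gamma_{Z_i}^2T_i .\label{poisson}
\end{equation}
Since $\mathcal H^2$ is jointly convex, \eqref{poisson} also holds if the Poisson means are multiplied by independent frailties with mean one. This covers negative binomial outcomes. Adding the information over cubes,
\begin{equation}
I(\theta)\leq\frac{\Delta^2}{(1-\epsilon)(1-2\epsilon)b}\,
E\Big(\sum_ja_j^2\sum_{i:X_i\in A_j}\gamma_{Z_i}^2T_i\Big).\label{info}
\end{equation}

Cubes with $r_j=0$ contribute nothing to the expectation in \eqref{info}. We divide the others into four classes, and in each we first condition on the covariates and assignments. Under this conditioning $\omega_j$ is still a symmetric sign.
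\begin{enumerate}
\item Suppose that $m_j=r_j=1$. The ratio in \eqref{aj} is one. The single patient has $T_i\sim F$ and $E(\omega_j|G)=\epsilon u(T_i)$, so $a_j=w(T_i)$. By \eqref{wmom}, these cubes contribute at most $\tau^2V\sum_iE(\gamma_{Z_i}^2)=n\Gamma\tau^2V$.

\item Suppose that $r_j=1$ and $m_j\geq2$. Then $|a_j|\leq Cw(T_i)$. The expected number of such cubes is at most $n^2/k=o(n)$, so they contribute $o(n\tau^2V)$.

\item Suppose that $2\leq r_j\leq m_j\leq M$. Then $p^{r_j}(1-p)^{m_j-r_j}$ is a linear combination of $p^2,\ldots,p^M$. By \eqref{moments}, $a_j=0$.

\item Suppose that $r_j\geq2$ and $m_j>M$. We have $(\sqrt{1+x}-\sqrt{1-x})^2\leq2x^2$ for $|x|\leq1$. By \eqref{hell} and subadditivity, $E(\omega_j|G)$ therefore has second moment at most $2r_j\epsilon^2\int u^2dF$, and it has mean zero. The term in braces in \eqref{aj} thus has second moment at most $2r_j\int w^2dF$. By \eqref{wmom}, the cube contributes at most $Cm_j^2\tau^\alpha$.

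Now $m_j$ is binomial with parameters $n$ and $1/k$, and $m^21(m>M)\leq2m(m-1)\cdots(m-M)$ for integers $m\geq0$. These cubes therefore contribute at most $C\tau^\alpha k(n/k)^{M+1}$ in total. By \eqref{scales}, this is at most $Cn\tau^{1+\alpha}$.
\end{enumerate}

Give $\theta$ a fixed smooth density $g$ on $[-\theta_0,\theta_0]$, vanishing at both ends, with $J=\int(g')^2/g<\infty$. Let $B_n=J+\int I(\theta)g(\theta)d\theta$. By \eqref{scales}, $J\leq Cn\Delta^2\tau^{1+\alpha}$. Collecting the four contributions gives
\[
B_n\leq n\Delta^2\tau^2\left[\frac{\Gamma V\{1+o(1)\}}{(1-\epsilon)(1-2\epsilon)b}+C\tau^{\alpha-1}\right],
\]
and hence
\begin{equation}
\frac{n\delta_n^2}{B_n}\geq(1-\epsilon)^2\Gamma^2V^2\left[\frac{\Gamma V\{1+o(1)\}}{(1-\epsilon)(1-2\epsilon)b}+C\tau^{\alpha-1}\right]^{-1}.\label{ratio}
\end{equation}

\subsection{Mean squared error}
The van Trees inequality \cite{Gill1995} states that every estimator satisfies $E(\hat\theta-\theta)^2\geq1/B_n$, with the expectation taken over $g$ and the data. Its regularity conditions hold because the likelihood is a finite mixture whose weights are positive polynomials in $\theta$ on $[-\theta_0,\theta_0]$. Apply it to $\hat\theta=(\hat\Psi-\Psi_0)/\delta_n$. By \eqref{target} and Minkowski's inequality,
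\[
\{E(\hat\Psi-\Psi)^2\}^{1/2}\geq\delta_nB_n^{-1/2}-Cn^{-1/2}.
\]
The expectation on the left is an average of risks over the constructed distributions, so the same bound holds for the root of the maximum risk.

If $\alpha=1$, then $V=\kappa'\log(t_0/\tau)\sim\kappa'(1/2-\nu)(1+\nu/M)^{-1}\log n$. By \eqref{ratio}, any class $\mathcal Q$ containing the constructed distributions satisfies
\[
\liminf_{n\to\infty}\frac n{\log n}R_n(\mathcal Q)\geq(1-\epsilon)^3(1-2\epsilon)\,\Gamma b\kappa'\,\frac{1/2-\nu}{1+\nu/M}.
\]
Taking $M=1$ and letting $\epsilon\to0$ gives the lower bound in \eqref{known}. Letting $\epsilon\to0$ and $M\to\infty$ gives that in \eqref{unknown}. Properties (i)--(iv) for a smaller $\epsilon$ imply them for a larger one, so both bounds also hold for the restricted classes. This completes the proof of Theorem \ref{main}.

If $\alpha<1$, then $V$ is of exact order $\tau^{\alpha-1}$, which tends to infinity. Thus for every fixed $M$ and large $n$,
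\[
R_n(\mathcal P)\geq\frac{\tau^{\alpha-1}}{Cn}=C^{-1}n^{-1+(1-2\nu)(1-\alpha)/(1+\alpha+2\nu/M)}.
\]
Since $M$ is arbitrary, this matches the exponent of the upper bound in Section \ref{estimators}. Together with Theorem \ref{main}, it proves Theorem \ref{phase}.

\subsection{Confidence intervals}
Take $\alpha=M=1$. The posterior density of $\theta$ vanishes at $-\theta_0$, so its maximum is at most the integral of the absolute value of its derivative. The expectation of this integral is the mean absolute value of the likelihood score plus $g'/g$. By the Cauchy--Schwarz inequality this is at most $B_n^{1/2}$. Any data dependent interval of length at most $x$ therefore contains $\theta$ with probability at most $xB_n^{1/2}$.

Choose $l_n'\geq l_n$ with $n^{1/2}l_n'\to\infty$ and $l_n'=o\{(\log n/n)^{1/2}\}$. By \eqref{target}, $|\Psi-\Psi_0-\delta_n\theta|\leq l_n'$ with probability tending to one. If in addition $\mathcal I_n$ contains $\Psi$ and has length at most $l_n$, then $\theta$ lies in a data dependent interval of length at most $3l_n'/\delta_n$. The probability in Theorem \ref{ci}, averaged over the prior, is thus at most $3l_n'B_n^{1/2}/\delta_n+o(1)$. By \eqref{ratio}, $B_n^{1/2}/\delta_n\leq C(n/\log n)^{1/2}$, so this tends to zero. This proves Theorem \ref{ci}.

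\end{document}
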